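# A Short Convergence Proof for the Dissipative Proximal Method of Maingé and Moudafi

Claude

*Autonomous unpublished manuscript*

Maingé and Moudafi proved that their dissipative proximal method, with damping parameter $\gamma\in(0,2)$, converges weakly to a zero of a maximal monotone operator on a real Hilbert space. They assume that a zero exists, that the proximal parameters stay away from $0$, and that the coupling parameters are positive, nondecreasing and small enough. We give a proof in which the energy estimate is the sum of four one-line inequalities. It requires only an explicit bound on the absolute values of the coupling parameters, which need be neither monotone nor positive.

*Keywords:* Maximal monotone operators; dissipative and inertial proximal methods; discrete energy; weak convergence

*2020 Mathematics Subject Classification:* Primary 47H05, 47J25; Secondary 65K10, 90C25

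## 1. Introduction and preliminaries

Let $\mathcal H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $A:\mathcal H\to2^{\mathcal H}$ be maximal monotone. Thus $v\in A(x)$ if and only if $\langle w-v,z-x\rangle\ge0$ for all $z\in\mathcal H$ and $w\in A(z)$. For $\lambda>0$, the resolvent $J^A_\lambda=(I+\lambda A)^{-1}$ is single-valued and defined on all of $\mathcal H$ (see [5]). The problem under study is

$$(\mathcal P)\qquad 0\in A(x),\quad x\in\mathcal H.$$

When $A$ is the gradient of a smooth function $\phi$, Alvarez, Attouch, Bolte and Redont [3] considered the system

$$\dot x+\beta\nabla\phi(x)+ax+by=0,\qquad \dot y+ax+by=0,$$

which is a first order form of the heavy ball equation with Hessian-driven damping. By discretizing it, Maingé and Moudafi [8] obtained the Dissipative Proximal Method (DPM) for $(\mathcal P)$. Its data are numbers $\gamma\in(0,2)$, $\mu\in[0,1]$ and $\alpha\in\mathbb R$, proximal parameters $\lambda_n>0$, and coupling parameters $\theta_n$:

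$$\left[\begin{array}{l}
\text{Initialization: } x_0,y_0\in\mathcal H.\\[2pt]
\text{Step 1: } x_{n+1}=J^A_{\lambda_n}\big(x_n-\theta_n(\alpha x_n+\gamma y_n)\big).\\[2pt]
\text{Step 2: } y_{n+1}=(1-\gamma)y_n-\alpha\big(\mu x_{n+1}+(1-\mu)x_n\big).
\end{array}\right.\tag{1}$$

The choice $\theta_n=0$ gives the proximal point algorithm [12], and $(\alpha,\gamma,\mu)=(-1,1,0)$ gives the inertial proximal method [1, 2].

Suppose that $A^{-1}(0)\ne\emptyset$ and $\liminf_n\lambda_n>0$. Theorem 2.4 of [8] asserts that there is a $\theta>0$ with the following property. If $(\theta_n)$ is nondecreasing in $(0,\theta)$, then $\|x_{n+1}-x_n\|$, $\|y_{n+1}-y_n\|$ and $\operatorname{dist}(0,A(x_n))$ tend to $0$, and $(x_n)$ converges weakly to a solution of $(\mathcal P)$. The proof expands the variations of three quadratic quantities in terms of the increments of $(x_n)$ and $(y_n)$, collects the coefficients, completes a square, and checks the signs of the resulting expressions. Its energy has a weight involving $1/\theta_n$, which is why $(\theta_n)$ is taken monotone.

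We know of no other proof covering all the parameters in (1), although the inertial case has been much studied. Alvarez and Attouch [2] treated nondecreasing coefficients in $[0,\theta]$ with $\theta<1/3$. They show that the steps are square summable, and then sum the positive parts of the increments of $\|x_n-q\|^2$ for $q\in A^{-1}(0)$. A concise version of that argument is given in [9]. Inertial coefficients that need not be monotone are treated by Attouch and Cabot [4], and negative ones appear in [10]. For methods with longer memory, Iyiola and Shehu [7] analyze two inertial steps with constant coefficients. The general theorem of Combettes and Glaudin [6] allows the whole past orbit to be used, but assumes a summability condition on the iterates when weights of both signs occur.

The aim of this note is to prove the theorem of [8] with almost no computation. We keep from [8] the vector $\alpha x_n+\gamma y_n$, its inner product with $x_n-q$, and the final use of Opial's lemma. The change is that this inner product enters the energy through its *absolute value*. It can then be estimated by the triangle inequality, with no need for exact cancellations. The cost is a multiple of $|p_n|$, where $p_n=\langle x_{n+1}-x_n,x_{n+1}-q\rangle$. Monotonicity of $A$ bounds $p_n$ only from above, but this suffices, because the variation of $\|x_n-q\|^2$ contains $2p_n$ and

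$$2p_n+|p_n|=\max\{p_n,3p_n\}.$$

This device is related to the use of positive parts in [2]. Estimating the two steps of (1) separately and adding the results is in the spirit of the small-gain arguments of control theory [13].

Under the above assumptions on $A$ and $(\lambda_n)$, we obtain all the conclusions of [8, Theorem 2.4] for every real sequence $(\theta_n)$ with $|\theta_n|\le\theta$, where $\theta$ is any positive number such that

$$3\theta\,|\alpha(1-\gamma\mu)|<\min\{\gamma,2-\gamma\}^2.\tag{2}$$

No result of [8] is used.

## 2. Asymptotic convergence

Fix $\theta>0$ satisfying (2), and put

$$\delta=\min\{\gamma,2-\gamma\},\qquad \kappa=\frac{3\theta\,\alpha(1-\gamma\mu)}{\delta^2}.$$

Then $0<\delta\le1$, $|1-\gamma|=1-\delta$ and $|\kappa|<1$. We work with the vectors

$$d_n=x_{n+1}-x_n,\qquad u_n=\frac{3\theta}{\delta}(\alpha x_n+\gamma y_n).$$

In these terms, Steps 1 and 2 read

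$$v_n:=-\frac1{\lambda_n}\Big(d_n+\frac{\delta\theta_n}{3\theta}\,u_n\Big)\in A(x_{n+1}),\qquad y_{n+1}-y_n=-\frac{\delta}{3\theta}\,u_n-\alpha\mu\, d_n.\tag{3}$$

Since $u_{n+1}-u_n=\frac{3\theta}{\delta}\big(\alpha d_n+\gamma(y_{n+1}-y_n)\big)$, the second relation gives

$$u_{n+1}=(1-\gamma)u_n+\delta\kappa\, d_n.\tag{4}$$

The following estimate is the core of the proof.

**Lemma 2.1.** *Assume that $|\theta_n|\le\theta$ for all $n$. Let $q\in A^{-1}(0)$, and set $p_n=\langle d_n,x_{n+1}-q\rangle$ and*

$$E_n=\|x_n-q\|^2+|\langle u_n,x_n-q\rangle|+\frac1{2\delta}\|u_n\|^2.$$

*Then, for all $n\ge0$,*

$$E_{n+1}+\frac{1-\kappa^2}{2}\big(\|d_n\|^2+|p_n|\big)\le E_n.\tag{5}$$

*Proof.* Write $s_n=\langle u_n,x_{n+1}-q\rangle$. Monotonicity of $A$ gives $\langle v_n,x_{n+1}-q\rangle\ge0$, so $3p_n\le\delta|s_n|$ by (3). Hence $2p_n+|p_n|=\max\{p_n,3p_n\}\le\delta|s_n|$. Together with the identity

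$$\|x_{n+1}-q\|^2-\|x_n-q\|^2=2p_n-\|d_n\|^2,\tag{6}$$

this yields

$$\|x_{n+1}-q\|^2+\|d_n\|^2+|p_n|\le\|x_n-q\|^2+\delta|s_n|.\tag{7}$$

By (4) and the triangle inequality,

$$|\langle u_{n+1},x_{n+1}-q\rangle|\le(1-\delta)|s_n|+\delta|\kappa|\,|p_n|.\tag{8}$$

Likewise $\|u_{n+1}\|\le(1-\delta)\|u_n\|+\delta\|\kappa d_n\|$, so by convexity of the square,

$$\frac1{2\delta}\|u_{n+1}\|^2\le\Big(\frac1{2\delta}-\frac12\Big)\|u_n\|^2+\frac{\kappa^2}2\|d_n\|^2.\tag{9}$$

Finally, $s_n=\langle u_n,x_n-q\rangle+\langle u_n,d_n\rangle$, so

$$|s_n|\le|\langle u_n,x_n-q\rangle|+\frac12\|u_n\|^2+\frac12\|d_n\|^2.\tag{10}$$

Add (7)–(10). The terms in $|s_n|$ cancel, leaving

$$E_{n+1}+\|d_n\|^2+|p_n|\le E_n+\frac{1+\kappa^2}2\|d_n\|^2+\delta|\kappa|\,|p_n|.$$

Since $\delta|\kappa|\le|\kappa|\le(1+\kappa^2)/2$, this proves (5). □

Weak convergence will follow from the classical lemma of Opial [11]. We include its standard proof for completeness.

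**Lemma 2.2.** *Let $S\subset\mathcal H$ be nonempty and let $(x_n)$ be a sequence in $\mathcal H$. Suppose that $(\|x_n-q\|)$ converges for each $q\in S$, and that every weak subsequential limit of $(x_n)$ lies in $S$. Then $(x_n)$ converges weakly to a point of $S$.*

*Proof.* The sequence is bounded, so it is enough to show that any two weak subsequential limits $q,q'$ coincide. Both lie in $S$, so

$$2\langle x_n,q-q'\rangle=\|x_n-q'\|^2-\|x_n-q\|^2+\|q\|^2-\|q'\|^2$$

has a limit. Computing it along the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. □

We can now state the main result. A positive $\theta$ satisfying (2) always exists, so the result contains [8, Theorem 2.4].

**Theorem 2.3.** *Let $A$ be maximal monotone with $A^{-1}(0)\neq\emptyset$. Let $\gamma\in(0,2)$, $\mu\in[0,1]$ and $\alpha\in\mathbb R$, and let $(\lambda_n)$ be a positive sequence with $\liminf_n\lambda_n>0$. Let $\theta>0$ satisfy (2), and let $(\theta_n)$ be any sequence in $[-\theta,\theta]$. Then, for every $(x_0,y_0)$, the iterates of (1) have the following properties:*

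*(i) $\sum_{n\ge0}\big(\|x_{n+1}-x_n\|^2+\|y_{n+1}-y_n\|^2\big)<\infty$. In particular, both increments tend to $0$.*

*(ii) $\sum_{n\ge1}\operatorname{dist}(0,A(x_n))^2<\infty$. In particular, $\operatorname{dist}(0,A(x_n))\to0$.*

*(iii) $(x_n)$ converges weakly to a point of $A^{-1}(0)$.*

*Proof.* Let $q\in A^{-1}(0)$ be arbitrary. Since $E_n\ge0$ and $\kappa^2<1$, summing (5) gives

$$\sum_{n\ge0}\big(\|d_n\|^2+|p_n|\big)<\infty.\tag{11}$$

Summing (9) then gives

$$\sum_{n\ge0}\|u_n\|^2\le\frac1\delta\|u_0\|^2+\kappa^2\sum_{n\ge0}\|d_n\|^2<\infty.$$

As $\inf_n\lambda_n>0$, it follows from (3) that $(y_{n+1}-y_n)$ and $(v_n)$ are square summable. This proves (i) and (ii).

By (6) and (11), the increments of $\|x_n-q\|^2$ are absolutely summable, so $(\|x_n-q\|)$ converges. Now let $\bar x$ be a weak subsequential limit of $(x_n)$. For every $z\in\mathcal H$ and $w\in A(z)$ we have $\langle w-v_n,z-x_{n+1}\rangle\ge0$. Since $v_n\to0$ strongly and $(x_n)$ is bounded, passing to the limit along the subsequence gives $\langle w,z-\bar x\rangle\ge0$. By maximality, $0\in A(\bar x)$. Lemma 2.2 with $S=A^{-1}(0)$ yields (iii). □

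**Remark 2.4.** In the inertial case $(\alpha,\gamma,\mu)=(-1,1,0)$, condition (2) is the bound $\theta<1/3$ of [2]. The usual test on rotations shows that this bound cannot be raised, so the factor $3$ in (2) cannot be lowered. Let $\theta_n=t>1/3$ and $\lambda_n=1$. Choose $\varphi\in(0,\pi)$ with $t(1+2\cos\varphi)>1$, and put $\omega=e^{i\varphi}$. On $\mathcal H=\mathbb C\simeq\mathbb R^2$, let $A$ be multiplication by $\zeta=(1+t)\omega^{-1}-t\omega^{-2}-1$. This operator is maximal monotone, because it is linear and

$$\operatorname{Re}\zeta=(1-\cos\varphi)\big(t(1+2\cos\varphi)-1\big)>0.$$

The sequences $x_n=\omega^n$ and $y_n=\omega^{n-1}$ satisfy (1) and do not converge.

We do not claim that (2) is optimal for other parameters. The statement of [8, Theorem 2.4] gives no value of $\theta$, but a range can be read from its proof, and neither that range nor (2) is always the larger. For $(\alpha,\gamma,\mu)=(1,1,0)$, that proof allows $\theta<1$ for positive nondecreasing sequences, while (2) requires $\theta<1/3$. As $\alpha\to0$ with $\gamma$ and $\mu$ fixed, its upper bound on $\theta$ stays finite, while the bound in (2) tends to infinity.

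The application to convex minimization given in [8] carries over under the weaker assumption on $(\theta_n)$.

**Proposition 2.5.** *Let $\phi:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and suppose that it has a minimizer. Apply (1) to $A=\partial\phi$, with parameters as in Theorem 2.3. Then $\|x_{n+1}-x_n\|$, $\|y_{n+1}-y_n\|$ and $\operatorname{dist}(0,\partial\phi(x_n))$ tend to $0$, and $(x_n)$ converges weakly to a minimizer of $\phi$.*

*Proof.* The operator $\partial\phi$ is maximal monotone (see [5]), and its zeroes are the minimizers of $\phi$. Theorem 2.3 therefore applies. □

**Conclusion.** The convergence theorem for (DPM) follows from the four inequalities (7)–(10) and Opial's lemma. Only (7) involves the operator $A$ or the parameter $\theta_n$. The energy is nonnegative by its form and has constant coefficients, so the proof needs no analysis of a quadratic form and no monotonicity or convergence of $(\theta_n)$.
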